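# Wigner–Dyson entanglement spectra under non-resonant Hamiltonian dynamics, for sub-system fractions between one third and one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed quantum system evolving under a fixed Hamiltonian does not explore its energy shell, so random matrix statistics for its entanglement spectrum cannot be deduced from unitary invariance. We prove that these statistics occur nonetheless. Let the spectrum of the Hamiltonian be non-resonant, and let the initial state be a random product state on sites of sufficiently large, but fixed, dimension. For a sub-system containing a fraction $1/3<f<1/2$ of the sites, with high probability and at most times, the gap ratios of the reduced density matrix follow the law of the Gaussian unitary ensemble (GUE) in the large volume limit. Nothing is assumed about the eigenstates. The result applies to almost every qubit chain with interactions of a given range $r\ge2$, started in a product of random states on blocks of sufficiently large fixed length. The value $1/3$ is optimal: for non-resonant Hamiltonians diagonal in a product basis, again at large local dimension, the statistics are Poisson for $f<1/3$. The equal bipartition is not covered.

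**Introduction.–** Why does the reduced density matrix of a closed quantum system look like a random matrix? Numerical studies find Wigner–Dyson statistics in the entanglement spectrum generated by universal circuits [1] and by interacting Hamiltonians [2–4]. Yang et al. [2] observed an approach to the GUE gap ratio law after a quench from a random product state, in thermalising chains and also in many-body localised ones.

Bauer, Bernard and Jin [5] sought a precise link between thermalisation and such fluctuations. They showed that if the dynamics explores the whole unitary group, the reduced density matrix fluctuates as a GUE matrix. To include energy conservation they postulated unitary invariance on each energy shell, while noting that a flow commuting with the Hamiltonian is not ergodic on a shell of fixed width. Indeed, Hamiltonian evolution only changes phases. In the absence of resonances it generates the random phase ensemble [6,7], and Lee, Pilatowsky-Cameo and Choi recently proved that resonances are absent for almost every local Hamiltonian [8]. Rigorous results on this ensemble concern equilibration, entropies and circuit complexity [6–10]. We know of none that reaches the scale of a single entanglement level spacing.

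This letter derives the level statistics from the Hamiltonian flow itself, for initial states that are well spread over the eigenstates and sub-systems between one third and one half of the volume. As in earlier universality proofs [11,12], we look for a small GUE component. Here the matrix entries are dependent, the eigenbasis is arbitrary, the amplitudes may vary by powers of the dimension, and the density of entanglement levels is unknown. We therefore replace local laws and moment matching by a coupling and a stability estimate for the sequence of gaps.

**Non-resonant quantum systems.–** Let $\mathcal H_V=\mathcal H_v\otimes\mathcal H_{V\setminus v}$, with dimensions $N=MK$. Let $H$ have eigenstates $|j\rangle$ and energies $\mathcal E_j$. We call $H$ *non-resonant* if $\sum n_j\mathcal E_j=0$ has no non-zero integer solution with $\sum n_j=0$. For an initial state $\psi_0$, set $w_j=N|\langle j|\psi_0\rangle|^2$. We call $\psi_0$ *$\varepsilon$-spread* if
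$$\max_j w_j\le N^{\varepsilon},\qquad \frac1N\sum_j w_j^{-1/2}\le N^{\varepsilon}.\tag{1}$$
Let $\rho_v(t)$ be the reduced density matrix of $e^{-iHt}\psi_0$, and $\bar\rho_v$ its time average. We write $\mathrm{Av}_t=\limsup_{T\to\infty}\frac1T\int_0^Tdt$.

For a Hermitian matrix with eigenvalues $\lambda_1\le\dots\le\lambda_M$, let $g_k=\lambda_{k+1}-\lambda_k$. For $\varphi$ bounded and continuous on $(0,\infty)^m$, define
$$F_\varphi=\frac1M\sum_k\varphi\Big(\frac{g_{k+1}}{g_k},\dots,\frac{g_{k+m}}{g_k}\Big),$$
where terms containing a vanishing gap count as zero. For $m=1$ this is the ratio statistic of [13], used in [2]. Let $\mathbb P_{\rm GUE}$ be the law of the successive gaps after a typical point of the sine process (its Palm measure). Let $\langle\varphi\rangle_{\rm GUE}$ be the corresponding mean of $\varphi$, and define $\langle\varphi\rangle_{\rm Poisson}$ likewise.

**Theorem 1.** *Fix $0<\alpha\le1/12$ and $\varphi$. Suppose that $H$ is non-resonant, $\psi_0$ is $(\alpha/80)$-spread, and $N^{1/3+\alpha}\le M\le N^{1/2-\alpha}$. Then, uniformly in $H$, $\psi_0$ and $M$,*
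$$\lim_{N\to\infty}\mathrm{Av}_t\,\big|F_\varphi(\rho_v(t))-\langle\varphi\rangle_{\rm GUE}\big|=0.\tag{2}$$

The absolute value is inside the time average, so (2) describes the spectrum of a single state at a typical time.

A *random product state* on $n$ sites of dimension $q$ is a product of independent uniformly distributed unit vectors. For $q\ge q_0(\varepsilon)$ and any eigenbasis, it is $\varepsilon$-spread with probability at least $1-2N^{-\varepsilon/2}$ (Supplementary Material, section D). Proposition 1 of [8] states that a qubit Hamiltonian $\sum_Pc_PP$, summed over all Pauli strings of range at most $r$, with $r\ge 2$, is non-resonant for Lebesgue almost all $(c_P)$. Together these give a statement with no unverified hypothesis.

**Corollary.** *Fix $1/3<f<1/2$ and $r\ge2$. There are $\ell$ and $c>0$, depending only on $f$, with the following property. Consider a chain of $n\ell$ qubits with range $r$ couplings outside a null set, and a sub-system of $\lfloor fn\ell\rfloor$ qubits. Start from a random product state on the $n$ blocks of $\ell$ qubits. Then (2) holds as $n\to\infty$, outside a set of initial states of probability at most $2e^{-cn}$.*

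Complementary sub-systems have the same non-zero spectrum, so this also describes $1/2<f<2/3$.

The threshold has a simple origin. The entries of $\rho_v(t)-\bar\rho_v$ have size about $(NM)^{-1/2}$, as in [5]. The gaps of $\bar\rho_v$ are typically at most of order $M^{-2}$. The first scale dominates when $M^3\gg N$, as in the Rosenzweig–Porter model [14]. In the opposite direction we have the following.

**Theorem 2.** *(a) For every non-resonant $H$, every $\psi_0$ and every $M\ge2$,*
$$\mathrm{Av}_t\,\frac1M\sum_k|g_k(\rho_v(t))-g_k(\bar\rho_v)|\le C\,\frac{\log M}{\sqrt{NM}}\,\max_jw_j .$$
*(b) Fix $0<f<1/3$ and $q\ge q_1(f)$. Let $H$ be non-resonant and diagonal in a product basis of $(\mathbb C^q)^{\otimes n}$. Let $v$ have $\lfloor fn\rfloor$ sites, and let $\psi_0$ be a random product state. Then $\mathbb E_{\psi_0}\mathrm{Av}_tF_\varphi(\rho_v(t))\to\langle\varphi\rangle_{\rm Poisson}$ as $n\to\infty$.*

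The Hamiltonians in (b) include the usual phenomenological model of many-body localisation [15], with generic couplings of all orders. They conserve every site population, yet Theorem 1 applies to them. At large $q$ they therefore pass from Poisson to GUE statistics at $f=1/3$. In particular, Wigner–Dyson entanglement statistics do not imply thermalisation.

**Stability of the gaps.–** We now turn to the proofs. Let the $\theta_j$ be independent uniform phases and set
$$x_j=\sqrt{w_j}\,e^{i\theta_j},\qquad \psi=\sum_jx_j|j\rangle,\qquad W=K^{-1/2}\,\mathrm{Tr}_{V\setminus v}|\psi\rangle\langle\psi|,\qquad \bar W=\mathbb EW.$$
By the Kronecker–Weyl theorem, the time average of a continuous function of $\sqrt{NM}\rho_v(t)$ equals its expectation at $W$. For a bounded upper semicontinuous function it is at most that expectation. For a matrix $a$ on $\mathcal H_v$, write $a_{jk}=\langle j|a\otimes1|k\rangle$. Then
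$$\mathrm{Tr}\,aW=K^{-1/2}\sum_{j,k}\bar x_jx_ka_{jk},\qquad\sum_{j,k}|a_{jk}|^2=K\|a\|_2^2,\tag{3}$$
where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

The first lemma is a form of the Birman–Schwinger principle. It shows that gaps respond to the size of the entries of a perturbation, which can be much smaller than its norm.

**Lemma 1.** *Let $Y$ be a fixed Hermitian matrix with eigenpairs $(\lambda_k,u_k)$, and $R$ a random Hermitian matrix. Let $\Xi$ be the set of $x\in\mathbb R$ below which $Y$ and $Y+R$ have different numbers of eigenvalues. Then*
$$\sum_k|g_k(Y+R)-g_k(Y)|\le2|\Xi|,\qquad \mathbb P(x\in\Xi)\le\mathbb E\big\||Y-x|^{-1/2}R|Y-x|^{-1/2}\big\|_2^2\tag{4}$$
*for $x$ outside the spectrum of $Y$. If the sum is restricted to gaps lying in a set $S$ for both matrices, $\Xi$ may be replaced by $\Xi\cap S$. If $\mathbb E|\langle u_k,Ru_l\rangle|^2\le r_kr_l$ for all $k,l$, then $\mathbb E|\Xi|\le C\log M\sum_kr_k$.*

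*Proof.* The $k$-th gap is the set where the eigenvalue counting function equals $k$. A point lies in the symmetric difference of the two $k$-th gaps only if it lies in $\Xi$, and then for at most two values of $k$. This gives the first bound and its restricted form.

Let $Z$ be the matrix inside the norm in (4). Then $Y+R-x$ is congruent to $\mathrm{sgn}(Y-x)+Z$, which has the inertia of $Y-x$ when $\|Z\|<1$. Markov's inequality gives the second bound.

Under the last hypothesis, $\mathbb P(x\in\Xi)\le\min(1,\sum_kr_k/|\lambda_k-x|)^2$. Put $r=\sum r_k$. The points within $r/M$ of the spectrum have measure at most $2r$. Elsewhere, split the sum as $f_1+f_2$ according to whether $|\lambda_k-x|\le r$ or not. Then $\int f_1\le2r\log M$, and $\int f_2^2\le2r$ by Minkowski's inequality. Finally $\min(1,f_1+f_2)^2\le2f_1+2f_2^2$. ∎

By (3), $\mathbb E|\mathrm{Tr}\,a(W-\bar W)|^2\le(\max w_j)^2\|a\|_2^2$. Lemma 1 with $Y=\bar W$ and $r_k=\max w_j$ proves Theorem 2(a). Part (b) is proved in section E.

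**A Gaussian component in the fluctuations.–** Assume from now on the hypotheses of Theorem 1, with $N$ large. Set
$$\mu=N^{-\alpha/8},\qquad\gamma=\alpha/50.$$
We identify quadratic forms on Hermitian matrices with symmetric operators, so that $\mathrm{Id}(a)=\|a\|_2^2$. The letter $G$ denotes a GUE matrix, of covariance $\mathrm{Id}$. "Almost all $k$" means all indices outside a set of expected size $o(M)$.

The reduced eigenstates $\rho_j=\mathrm{Tr}_{V\setminus v}|j\rangle\langle j|$ sum to $K$ times the identity. Define
$$\Gamma_{\rm d}(a)=\frac1K\sum_j|\mathrm{Tr}\,\rho_ja|^2,\qquad Q=\frac1K\sum_{j:\,w_j<\mu}\rho_j,\qquad\Gamma_Q(a)=\mathrm{Tr}\,Qa^2.$$
By (3), $\Gamma_{\rm d}\le\mathrm{Id}$. By (1), $\mathrm{Tr}\,Q\le M\mu^{1/2}N^{\alpha/80}=MN^{-\alpha/20}$.

The response of $W$ to the phases is measured by $\Gamma_\theta(a)=\sum_j(\partial_{\theta_j}\mathrm{Tr}\,aW)^2$. Computing its mean, and dropping the indices with weight below $\mu$, gives
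$$\bar\Gamma(a)=\frac2K\sum_{j\ne k}w_jw_k|a_{jk}|^2,\qquad\bar\Gamma\ge2\mu^2(\mathrm{Id}-\Gamma_{\rm d}-2\Gamma_Q).\tag{5}$$
The term $\Gamma_{\rm d}$ accounts for conserved quantities, which do not fluctuate. Call $\theta$ *regular* if $\|\Gamma_\theta-\bar\Gamma\|\le N^{-\alpha/2}$. The next lemma is proved in section A.

**Lemma 2.** *For every $p$, $\theta$ is regular with probability $1-O(N^{-p})$.*

Let $G^\perp$ be a centred Gaussian Hermitian matrix of covariance $\mathrm{Id}-\Gamma_{\rm d}$.

**Lemma 3.** *For $N^{-4}\le\sigma<\mu$, one can couple $W$ with $Y=Y_0+\sigma G^\perp$, where $Y_0$ is independent of $G^\perp$, so that $\mathbb E\sum_k|g_k(Y)-g_k(W)|\le M\sigma N^{-\gamma}$.*

*Proof.* Let the phases perform independent stationary Brownian motions in an auxiliary time $u\in[0,s]$. By (3), $\Delta_\theta W=-2(W-\bar W)$. Hence
$$W_s=Z_0+\int_0^se^{u-s}d\mathcal M_u,\qquad Z_0=\bar W+e^{-s}(W_0-\bar W),$$
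where $\mathcal M$ is a martingale with bracket $\Gamma_{\theta_u}du$. We take $W=W_s$ and choose $s$ by $\mu^2(1-e^{-2s})=\sigma^2$.

Put $\Sigma=\bar\Gamma+N^{-\alpha/2}\mathrm{Id}+4\mu^2\Gamma_Q$. Let $\chi_u$ be the indicator that $\theta_u$ is regular, so that $\Sigma\ge\chi_u\Gamma_{\theta_u}$. With an independent Hermitian Brownian motion $\beta$, define
$$d\mathcal N_u=\chi_u\,d\mathcal M_u+(\Sigma-\chi_u\Gamma_{\theta_u})^{1/2}d\beta_u,\qquad Y=Z_0+\int_0^se^{u-s}d\mathcal N_u.$$
The bracket of $\mathcal N$ is $\Sigma\,du$, which is deterministic. By Lévy's theorem, $Y-Z_0$ is Gaussian and independent of $Z_0$. Its covariance is $\sigma^2\Sigma/2\mu^2$, which is at least $\sigma^2(\mathrm{Id}-\Gamma_{\rm d})$ by (5). So $Y$ has the required law.

Write $Y-W=R+R'$, separating regular from irregular times. By Itô's isometry and Lemma 2, $\mathbb E\|R'\|_2^2=O(N^{-p})$ for every $p$, so $R'$ is negligible. Given the path of the phases, $R$ is centred Gaussian with covariance at most $\sigma^2(N^{-\alpha/4}\mathrm{Id}+2\Gamma_Q)$. In the eigenbasis of $W$, the conditional variance of $R_{kl}$ is therefore at most
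$$\sigma^2(N^{-\alpha/4}+Q_{kk}+Q_{ll})\le r_kr_l,\qquad r_k=\sigma\big(N^{-\alpha/40}+N^{\alpha/40}Q_{kk}\big).$$
Since $\sum r_k\le2M\sigma N^{-\alpha/40}$, Lemma 1 concludes. ∎

We shall tune $\sigma$ to the local spacing, for which we need a crude lower bound.

**Lemma 4.** *For almost all $k$, $g_k(W)\ge N^{-3}$.*

*Proof.* Let $\phi(y)=(y^2+N^{-6})^{1/2}$ and $\Phi(W)=\mathrm{Tr}\,\phi(W\otimes1-1\otimes W)$. The gradient of $\Phi$ has operator norm at most $2M$, and $W-\bar W$ has trace norm at most $2M\sqrt K$. The identity $\mathbb E\,\Delta_\theta\Phi(W)=0$ thus gives
$$\mathbb E\sum_j\Phi''[\partial_jW,\partial_jW]=2\,\mathbb E\,\Phi'[W-\bar W]\le8M^2\sqrt K.$$
In the eigenbasis of $W$, $\Phi''[A,A]$ is the sum of the squared moduli of the entries of $A\otimes1-1\otimes A$, weighted by divided differences of $\phi'$. These weights are positive. Keeping the entries between $(k,k)$ and $(k+1,k)$ gives $\Phi''[A,A]\ge\sum_k|A_{k,k+1}|^2/\phi(g_k)$.

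For $k\ne l$, a density matrix satisfies $|\rho_{kl}|^2\le\rho_{kk}\rho_{ll}\le(\rho_{kk}+\rho_{ll})/4$. Hence $K^{-1}\sum_j|(\rho_j)_{k,k+1}|^2\le1/2$. For regular $\theta$, (5) then yields
$$\sum_j|(\partial_jW)_{k,k+1}|^2\ge2\mu^2\big(\tfrac12-Q_{kk}-Q_{k+1,k+1}\big)-N^{-\alpha/2}.$$
This is at least $\mu^2/4$ for all but $8\,\mathrm{Tr}\,Q=o(M)$ indices. Among these, the expected number with $g_k<N^{-3}$ is at most $CN^{-3}M^2\sqrt K/\mu^2=o(1)$. ∎

**Level statistics.–** We need two facts about Gaussian matrices, proved in sections B and C. The first will let us fill in the directions missing from $G^\perp$.

**Lemma 5.** *Let $Y=Y_0+\sigma G^\perp$ be as in Lemma 3, and $\eta=\sigma\log N$. With probability $1-o(1)$, every interval $I$ of length $3\eta$ satisfies $\Gamma_{\rm d}(\mathbf 1_I(Y))\le C\log^2N$.*

Write $L_k(B)=\lambda_{k+B}-\lambda_k$ and $\mathbf g_k=(g_k,\dots,g_{k+d-1})$, with $d$ fixed. By a cone we mean a subset of $[0,\infty)^d$ invariant under dilations.

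**Lemma 6.** *Fix $c_0>0$ and a closed cone $\mathcal C$. Let $B$ be an integer with $N^{c_0}\le B\le M$. For $X=Y+G$, uniformly in the deterministic Hermitian matrix $Y$,*
$$\mathbb E\,\#\big\{k:\ 1\le L_k(B)\le\sqrt B,\ \text{and}\ (\mathbf g_k\in\mathcal C\ \text{or}\ \min\mathbf g_k<B^{-3})\big\}\le(\mathbb P_{\rm GUE}(\mathcal C)+o(1))M.$$

*Proof of Theorem 1.* We first show that, for every $d$ and every closed cone $\mathcal C$,
$$\limsup_{N\to\infty}\frac1M\,\mathbb E\,\#\{k:\mathbf g_k(W)\in\mathcal C\}\le C_\alpha\,\mathbb P_{\rm GUE}(\mathcal C),\tag{6}$$
where $C_\alpha$ depends only on $\alpha$.

*Choice of scales.* Let $J=\lceil12/\gamma\rceil$, $B_0=\lfloor N^{\gamma10^{-J-1}}\rfloor$ and $B_{i+1}=B_i^{10}$, so that $B_J\le N^{\gamma/10}$. Since $W\ge0$ and $\mathrm{Tr}\,W=M\sqrt K$, all but $M/\log N$ eigenvalues lie in $[0,\sqrt K\log N]$. Moreover $\sqrt K/M\le N^{-3\alpha/2}$, because $M\ge N^{1/3+\alpha}$. By Markov's inequality and Lemma 4, almost all $k$ satisfy
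$$N^{-3}\le L_k(B_0)\le L_k(B_J)\le N^{-\alpha}.$$
For such $k$, some $B\in\{B_0,\dots,B_{J-1}\}$ has $L_k(B^{10})\le N^{\gamma/4}L_k(B)$. There is then an integer power $\tau$ of $B^{1/8}$, with $N^{-4}\le\tau\le N^{-\alpha}$, such that
$$\tau B^{1/8}\le L_k(B)\le\tau B^{1/4},\qquad L_k(B^{10})\le\sigma:=\tau N^{\gamma/2}.\tag{7}$$
The number of possible pairs $(B,\tau)$ is bounded by a constant $C_\alpha$. Fix one pair, and consider the indices satisfying (7).

*First perturbation.* We have $\sigma<\mu$, so Lemma 3 provides $Y$, with total expected gap error at most $M\tau N^{-\gamma/2}\le M\tau B^{-50}$. For almost all $k$, passing from $W$ to $Y$ therefore changes the entries of $\mathbf g_k$ by at most $\tau B^{-4}$. It changes $L_k(B)$ and $L_k(B^{10})$ by at most $\tau$.

*Second perturbation.* Let $D=K^{-1/2}\sum_j\xi_j\rho_j$, with new independent standard real Gaussians $\xi_j$, and set $X=Y+\tau D$. The covariance of $D$ is $\Gamma_{\rm d}$, and
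$$\sigma^2(\mathrm{Id}-\Gamma_{\rm d})+\tau^2\Gamma_{\rm d}\ge\tau^2\,\mathrm{Id}.$$
So $X/\tau$ is, in law, the sum of $G$ and an independent matrix. Since $\mathbb ED^2\le1$, inequality (8) of section A gives $\|D\|\le\log N$ with probability $1-o(1)$.

Partition $\mathbb R$ into intervals of length $\eta=\sigma\log N$. Let $S$ be the union of those within distance $3\eta$ of some $\lambda_k(Y)$ for which $L_k(B^{10})\le2\sigma$ holds in $Y$. Each of them has $B^{10}$ eigenvalues nearby, so there are at most $CMB^{-10}$ of them. When $\|D\|\le\log N$, the $d$ gaps following such a $k$ lie in $S$ for both $Y$ and $X$.

Apply Lemma 1 with $R=\tau D$, conditionally on $Y$. Since $\mathrm{Tr}\,Z^2\le(\mathrm{Tr}\,Z)^2$ for $Z\ge0$,
$$\mathbb P(x\in\Xi\mid Y)\le\tau^2\,\Gamma_{\rm d}(|Y-x|^{-1}).$$
Discard the points within $\delta=\tau B^{-5}$ of the spectrum of $Y$, which have measure at most $2M\delta$. For $x$ in an interval $I$ of $S$, split $|Y-x|^{-1}$ according to whether the eigenvalues belong to the tripled interval $3I$. Apply Minkowski's inequality to each probability measure $\mathrm{Tr}\,\rho_j\mathbf 1_{d\lambda}(Y)$. For the near part, the integral of $\Gamma_{\rm d}$ over the remaining points of $I$ is at most $(2/\delta)\Gamma_{\rm d}(\mathbf 1_{3I}(Y))$. For the far part, the integral over all of $S$ is at most $2M/\eta$. On the event of Lemma 5, this gives
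$$\mathbb E\big[|\Xi\cap S|\mid Y\big]\le CM\Big(\delta+\frac{\tau^2\log^2N}{\delta B^{10}}+\frac{\tau^2}{\eta}\Big)\le CM\tau B^{-5}\log^2N.$$

*Comparison.* It follows that, for almost all $k$ satisfying (7), the entries of $\mathbf g_k(X)$ and $\mathbf g_k(W)$ differ by at most $2\tau B^{-4}$, and $\tau\le L_k(B)\le\tau\sqrt B$ holds in $X$.

For $\epsilon>0$, let $\mathcal C^\epsilon$ be the closed cone obtained from $\mathcal C$ by multiplying coordinates by arbitrary factors in $[e^{-\epsilon},e^\epsilon]$. Apply Lemma 6 to $X/\tau$ and $\mathcal C^\epsilon$. Apart from $(\mathbb P_{\rm GUE}(\mathcal C^\epsilon)+o(1))M$ of these indices on average, $\mathbf g_k(X)$ lies outside $\mathcal C^\epsilon$ and has entries at least $\tau B^{-3}$. The relative error between $\mathbf g_k(X)$ and $\mathbf g_k(W)$ is then at most $2/B$, so $\mathbf g_k(W)\notin\mathcal C$. Summing over $(B,\tau)$ and letting $\epsilon\to0$ proves (6).

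*Removing the constant.* Fix $\epsilon>0$. Let $\mathcal C_d$ consist of the vectors of $d$ gaps which have a zero entry, or for which the average of the $d-m$ successive values of $\varphi$ differs from $\langle\varphi\rangle_{\rm GUE}$ by at least $\epsilon$. This cone is closed, and
$$|F_\varphi-\langle\varphi\rangle_{\rm GUE}|\le\epsilon+\frac{2\|\varphi\|_\infty}{M}\,\#\{k:\mathbf g_k\in\mathcal C_d\}+O(d/M).$$
The count is upper semicontinuous, so (6) bounds its time average. The sine process is ergodic [16], hence so is its gap sequence under the Palm measure. Therefore $\mathbb P_{\rm GUE}(\mathcal C_d)\to0$ as $d\to\infty$. Letting $N\to\infty$, then $d\to\infty$, then $\epsilon\to0$ proves (2). ∎

**Conclusion.–** For non-resonant Hamiltonians and spread initial states, dephasing alone produces GUE entanglement statistics in sub-systems between one third and one half of the volume. Neither ergodicity on the energy shell nor eigenstate thermalisation is needed. When the gaps of $\bar\rho_v$ are much larger than the bound of Theorem 2(a), the statistics are instead those of $\bar\rho_v$.

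Three features of the numerical experiments in [2] remain outside our proof. The first is the equal bipartition, where the error $\sqrt{M/K}$ behind Lemma 2 is not small. The second is product states of single qubits, which need not satisfy (1). The third is the time needed to reach the limiting statistics, on which an infinite time average gives no information.

## Supplementary Material

**A- Concentration of the response**

We prove Lemma 2. For $d_1\times d_2$ matrices $A_k$ and independent signs or standard Gaussians $\xi_k$, one has [17]
$$\mathbb P\Big(\big\|\textstyle\sum\xi_kA_k\big\|\ge s\max\big(\|\sum A_k^\dagger A_k\|,\|\sum A_kA_k^\dagger\|\big)^{1/2}\Big)\le(d_1+d_2)e^{-s^2/2}.\tag{8}$$
By conditioning, this extends to independent symmetric complex $\xi_k$ with $|\xi_k|\le1$.

Write $Z\prec y$ if every $L^p$ norm of $Z$, $p<\infty$, is at most $C_p\,y\log^CN$. The form $\Gamma_\theta$ is homogeneous of degree two in the weights, and $\sqrt{M/K}\le N^{-\alpha}$. It therefore suffices to prove $\|\Gamma_\theta-\bar\Gamma\|\prec\sqrt{M/K}$ when all $w_j\le1$.

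Define maps from $M\times M$ matrices to $\mathcal H_V$ by $T_ka=K^{-1/2}(a\otimes 1-a_{kk})|k\rangle$. Let $T=\sum_kx_kT_k$, let $t_j=\langle j|T$ be its rows, and let $w=\sum_jw_j|j\rangle\langle j|$. For Hermitian $a$ we have $\partial_j\mathrm{Tr}\,aW=2\,\mathrm{Im}(\bar x_jt_j(a))$, so
$$\Gamma_\theta(a)=2\langle Ta,wTa\rangle-2\,\mathrm{Re}\sum_j\bar x_j^2\,t_j(a)^2.\tag{9}$$
By (3), and since the matrix units satisfy $\sum_{p,r}e_{pr}e_{pr}^\dagger=M$,
$$\sum_kT_k^\dagger T_k\le1,\qquad\sum_kT_kT_k^\dagger\le2M/K+2/K\le4M/K.\tag{10}$$

*Second term of (9).* Fix a set $I$ of indices. Let $T'$ and $t'_j$ be defined using only $k\notin I$. By (8) and (10), $\|T'\|\prec1$ and $\max_j\|t_j'\|\prec\sqrt{M/K}$. Applying (8) to the phases in $I$, the bilinear form $P_I=\sum_{j\in I}\bar x_j^2\,t_j'\otimes t_j'$ satisfies
$$\|P_I\|\prec\sqrt{M/K},$$
because its conditional variance parameter is at most $\|T'\|\max_j\|t'_j\|$.

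Expand $\sum_j\bar x_j^2\,t_j\otimes t_j$ in monomials $\bar x_j^2x_kx_l$, with $k,l\ne j$. Write it as $P_=+P_{\ne}$, according to whether $k=l$. If $I$ contains each index independently with probability $p$, then
$$\mathbb E_IP_I=p(1-p)P_=+p(1-p)^2P_{\ne}.$$
Using $p=1/2$ and $p=1/3$ bounds both parts by $\prec\sqrt{M/K}$.

*First term of (9).* Its mean is $\bar\Gamma$. With $A_{kl}=T_k^\dagger wT_l$ and $p=1/2$,
$$T^\dagger wT-\mathbb E\,T^\dagger wT=4\,\mathbb E_I\sum_{k\in I,\,l\notin I}\bar x_kx_lA_{kl}.$$
Apply (8) twice, as in [18]. Up to logarithms, the norm is bounded by the largest norm of four arrangements of the blocks $A_{kl}$: a row, a column, the block matrix with row index $k$, and the block matrix with row index $l$. By (10), the first two have norm at most $2\sqrt{M/K}$, and the third at most $4M/K$.

For the fourth we must bound $\sum_{k,l}\langle T_kb^l,wT_la^k\rangle$, for matrices with $\sum\|a^k\|_2^2=\sum\|b^l\|_2^2=1$. The diagonal subtractions in $T_k$ and $T_l$ produce two terms. By Cauchy–Schwarz and (3), each is at most
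$$K^{-1}\sum_{k,l}|\langle l|b^l\otimes1|k\rangle|\,|\langle l|a^k\otimes1|l\rangle|\le K^{-1/2},$$
up to exchanging the roles of $a$ and $b$. For the main term, write $w=\sum e_{pr}\otimes w^{pr}$, with $\|w^{pr}\|\le1$. Using matrix entries in a basis of $\mathcal H_v$, set $\xi_{rs}=\sum_k\overline{a^k(r,s)}|k\rangle$ and $\chi_{pu}=\sum_l\overline{b^l(p,u)}|l\rangle$. The modulus of the main term is
$$\frac1K\Big|\sum_{p,r,s,u}\langle\xi_{rs},(e_{us}\otimes w^{pr})\chi_{pu}\rangle\Big|\le\frac1K\sum_{p,r,s,u}\|(e_{uu}\otimes1)\xi_{rs}\|\,\|(e_{ss}\otimes1)\chi_{pu}\|\le\frac MK,$$
again by Cauchy–Schwarz. ∎

**B- Resolvent estimates**

Let $Y$ be deterministic, with eigenvalues $y_i$, and let $X=Y+G$. Set
$$h(z)=z+\sum_i\frac1{z-y_i},\qquad b(u)=\inf\Big\{b>0:\sum_i\frac1{(u-y_i)^2+b^2}\le1\Big\}\le\sqrt M.$$
We use the following results of Biane [19]. The function $b$ is continuous. The map $h$ is a homeomorphism from $\{\mathrm{Im}\,z\ge b(\mathrm{Re}\,z)\}$ onto the closed upper half-plane, conformal in the interior. If $\zeta$ is its inverse, then $\varrho(x)=\mathrm{Im}\,\zeta(x)/\pi$ has total mass $M$. Moreover $\mathrm{Im}\,\zeta(x+i\eta)=\eta+\pi(P_\eta*\varrho)(x)$, where $P_\eta$ is the Poisson kernel.

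Let $\hat\varrho$ be the mean eigenvalue density of $X$. We claim that for $z=x+i\eta$ with $\eta\ge2$, the resolvent $\mathcal R=(X-z)^{-1}$ satisfies
$$\|\mathbb E\mathcal R\|_2\le2,\qquad\eta+\pi P_\eta*\hat\varrho=(1+O(\eta^{-4}))(\eta+\pi P_\eta*\varrho).\tag{11}$$
Put $\omega=z+\mathbb E\,\mathrm{Tr}\,\mathcal R$ and $\Delta=\mathbb E[(\mathrm{Tr}\,\mathcal R-\mathbb E\,\mathrm{Tr}\,\mathcal R)\mathcal R]$. Gaussian integration by parts gives $(Y-\omega)\mathbb E\mathcal R=1+\Delta$. The Poincaré inequality gives
$$\mathrm{Var}\,\mathrm{Tr}\,A\mathcal R\le\mathbb E\|\mathcal RA\mathcal R\|_2^2\le\min\big(\|A\|^2\eta^{-3}\,\mathrm{Im}\,\omega,\ \|A\|_2^2\,\eta^{-4}\big).$$
Since $\|(Y-\omega)^{-1}\|\le1/\mathrm{Im}\,\omega$, it follows that $|\mathrm{Tr}(Y-\omega)^{-1}\Delta|\le\eta^{-3}$ and $\|(Y-\omega)^{-1}\Delta\|_2\le\eta^{-4}$.

The first bound says that $|h(\omega)-z|\le\eta^{-3}$. In particular $\mathrm{Im}\,h(\omega)>0$, which means $\|(Y-\omega)^{-1}\|_2<1$. This proves the first part of (11). It also shows that $\omega=\zeta(h(\omega))$, and Harnack's inequality for $\mathrm{Im}\,\zeta$ gives the second part.

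*Proof of Lemma 5.* Condition on $Y_0$. With $D$ independent of covariance $\Gamma_{\rm d}$, the matrix $Y'=Y+\sigma D$ has the form $Y_0+\sigma G$. For $z=x+i\eta$, the function
$$Z\mapsto\log\mathrm{Im}\,\mathrm{Tr}\,\rho_j(Z-z)^{-1}$$
is $\eta^{-1}$-Lipschitz in operator norm. Indeed, any resolvent satisfies $|\mathrm{Tr}\,\rho_j\mathcal RA\mathcal R|\le\|A\|\,\mathrm{Im}\,\mathrm{Tr}\,\rho_j\mathcal R/\eta$.

By (8), $\|\sigma D\|\le\eta$ outside an event of probability $O(N^{-p})$, for every $p$. Gaussian concentration and Jensen's inequality then give, outside a similar event,
$$\mathrm{Im}\,\mathrm{Tr}\,\rho_j(Y-z)^{-1}\le e^2\,\big|\mathrm{Tr}\,\rho_j\,\mathbb E(Y'-z)^{-1}\big|.$$
Take a union bound over $j$, and over the polynomially many $x\in\eta\mathbb Z$ within distance $2N$ of the spectrum of $Y_0$. These suffice, since $\|\sigma G^\perp\|\le N$ with probability $1-o(1)$. If $I$ contains $x$, then $\mathbf 1_I(Y)\le C\eta\,\mathrm{Im}(Y-z)^{-1}$. Using $\Gamma_{\rm d}(a)\le\|a\|_2^2$ and (11), rescaled by $\sigma$, we obtain
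$$\Gamma_{\rm d}(\mathbf 1_I(Y))\le C\eta^2\|\mathbb E(Y'-z)^{-1}\|_2^2\le C\eta^2/\sigma^2.\qquad∎$$

**C- Sine statistics for an arbitrary source**

We prove Lemma 6, in the notation of section B. The choice of contours goes back to [20,21]. What we need in addition is uniformity in $Y$, with no regularity assumed on its spectrum.

*Geometry.* Let $z(u)=u+ib(u)$ and $x(u)=h(z(u))$, so that $\varrho(x(u))=b(u)/\pi$. Where $b>0$ we have $\sum_i|z-y_i|^{-2}=1$, and we set
$$\kappa=\mathrm{Re}\,h'(z)=2b^2\sum_i|z-y_i|^{-4}.$$
There $|h'-1|\le1$, so $|h'|^2\le2\kappa$. Since $x'=h'z'$ is real and $\mathrm{Re}\,z'=1$,
$$x'=|h'|^2/\kappa\in[\kappa,2],\qquad|z'|\le\sqrt{2/\kappa}.\tag{12}$$
While $z$ moves by at most $b/2$, both $b$ and $\kappa$ change by bounded factors. By (12), this holds while $u$ moves by at most $r=c\sqrt\kappa\,b$. Define the good set
$$\mathcal G=\{x(u):\ b\ge B^{1/4},\ \kappa\ge B^{-1/8}\}.$$

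*The kernel on $\mathcal G$.* The eigenvalues of $X$ form a determinantal process with kernel [11]
$$\mathsf K(x,\tilde x)=\frac1{(2\pi i)^2}\oint dz\int d\tilde z\ \frac{e^{(\tilde z-\tilde x)^2/2-(z-x)^2/2}}{\tilde z-z}\prod_i\frac{\tilde z-y_i}{z-y_i}.$$
The $z$ contour encircles the $y_i$, and $\tilde z$ runs up a vertical line to its right.

Fix $x_0=x(u_0)\in\mathcal G$, and let $z_0,b,\kappa,r$ be the values at $u_0$. Put $\mathcal S(z)=\mathrm{Re}\,(z-x_0)^2/2+\sum_i\log|z-y_i|$. Take for the $z$ contour the boundary of $\{\sum|z-y_i|^{-2}>1\}$. It lies on an algebraic curve of degree $2M$, inside $M$ discs of radius $\sqrt M$, so its length is at most $CM^3$ by Crofton's formula. Move the vertical line to $\mathrm{Re}\,\tilde z=u_0$.

For $x=x_0+s$ and $\tilde x=x_0+\tilde s$, the residue at $\tilde z=z$ gives, up to a conjugation of the kernel,
$$\mathsf K=\frac{\sin b(s-\tilde s)}{\pi(s-\tilde s)}+O\Big(\iint\frac{e^{\mathcal S(\tilde z)-\mathcal S(z)+|s||\mathrm{Re}\,z-u_0|}}{|\tilde z-z|}\,|dz|\,|d\tilde z|\Big).\tag{13}$$
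Along $z(u)$ we have $d\mathcal S/du=x(u)-x_0$, and $x(u)$ is increasing. By (12),
$$\mathcal S(z(u))-\mathcal S(z_0)\ge c\kappa|u-u_0|\min(|u-u_0|,r).$$
Along the vertical line,
$$\frac d{dt}\mathcal S(u_0+it)=-t(t^2-b^2)\sum_i\frac1{|z_0-y_i|^2((u_0-y_i)^2+t^2)}.$$
The sum is at least $\kappa/(2\max(t^2,b^2))$. Integrating gives $\mathcal S(u_0+it)-\mathcal S(z_0)\le-\kappa(|t|-b)^2/8$.

Let $|s|,|\tilde s|\le C/b$. On the part $|u-u_0|\le r$, use $|\tilde z-z|\ge|u-u_0|^{1/2}|t-\mathrm{Im}\,z|^{1/2}$. The two integrations each contribute $O(\kappa^{-1/4})$, and the arc length element contributes $O(\kappa^{-1/2})$. The rest of the contour contributes at most $N^Ce^{-c\kappa^2b^2}$. The error in (13) is thus $O(1/\kappa)=o(b)$.

After rescaling by $\varrho(x_0)$, the kernel therefore converges locally uniformly to the sine kernel, uniformly in $Y$ and $x_0\in\mathcal G$. In particular $\hat\varrho=(1+o(1))\varrho$ on $\mathcal G$. The process conditioned to have a point at $x_0$ has kernel $\mathsf K(x,\tilde x)-\mathsf K(x,x_0)\mathsf K(x_0,\tilde x)/\mathsf K(x_0,x_0)$, so its rescaled gaps converge to $\mathbb P_{\rm GUE}$. Integrating over $x_0$, the expected number of $k$ with $\lambda_k\in\mathcal G$ and $\mathbf g_k\in\mathcal C$ is at most $(\mathbb P_{\rm GUE}(\mathcal C)+o(1))M$.

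*Small gaps.* Let $\mathcal K=\{k:1\le L_k(B)\le\sqrt B\}$. On the part of $\mathcal G$ where $b\le B^2$, the convergence just proved shows that $\min\mathbf g_k<B^{-3}$ for $o(M)$ indices on average. Around a point of $\mathcal G$ with $b>B^2$, we have $\varrho\ge cB^2$ up to distance $c\kappa r\ge1$. Since $\int\varrho=M$, such points are covered by $O(M/B^2)$ half-open unit intervals. Each contains at most $B$ eigenvalues with index in $\mathcal K$, for a total of $O(M/B)$.

*The complement of $\mathcal G$.* It remains to show that $\lambda_k\in\mathcal G$ for almost all $k\in\mathcal K$.

First suppose $b\ge1$ and $\kappa<\kappa_0:=B^{-1/8}$. By Markov's inequality, at least half of the total weight $\sum|z-y_i|^{-2}=1$ comes from indices with $b<\sqrt{\kappa_0}|z-y_i|$. Hence
$$b\le2\sum_i\min\Big(\frac{\sqrt{\kappa_0}}{|z-y_i|},\frac{\sqrt M}{|z-y_i|^2}\Big).$$
Since $|z-y_i|^2\ge1+(u-y_i)^2$ and $dx\le2\,du$, these points have $\varrho$-mass at most $CM\sqrt{\kappa_0}\log N=o(M)$.

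Now put $\eta=\sqrt B$. Let $U$ be the $\eta$-neighbourhood of the set of means $\mathbb E\lambda_k$ for which $\mathbb EL_k(B)\le2\eta$. A $3\eta$-separated family of such means has at most $M/B$ elements, so $|U|\le CM/\sqrt B$. By Gaussian concentration, with probability $1-o(1)$ every eigenvalue is within $\log N$ of its mean. On this event $\lambda_k\in U$ for all $k\in\mathcal K$.

The function $\chi=P_\eta*\mathbf 1_U$ is at most $1$, is at least $c$ on $U$, and has integral $|U|$. By (11), $\int\chi\hat\varrho=\int\chi\varrho+o(M)$. The integrals over $\mathcal G$ also agree up to $o(M)$. Subtracting,
$$c\int_{U\setminus\mathcal G}\hat\varrho\le\int_{\mathcal G^c}\chi\varrho+o(M)\le B^{1/4}|U|+o(M)=o(M).\qquad∎$$

**D- Random product states are spread**

The second moment version of this argument appears in [10]. Let $\phi$ be uniform on the unit sphere of $\mathbb C^q$, and let $e$ be a unit vector. Multiplying $q|\langle e,\phi\rangle|^2$ by an independent Gamma variable of shape $q$ and mean one gives a standard exponential variable. For $p\ge1$ or $-1<p<0$, Jensen's inequality therefore gives $\mathbb E(q|\langle e,\phi\rangle|^2)^p\le p!$, where $p!=\int_0^\infty s^pe^{-s}ds$. By convexity, the same bound holds for $q\langle\phi,\rho\phi\rangle$, for any density matrix $\rho$.

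Contract $|j\rangle$ with the site vectors one at a time. Each contraction multiplies the squared norm by a factor of the form $\langle\phi,\rho\phi\rangle$, with $\rho$ determined by the previous sites. Hence
$$\mathbb Ew_j^p\le(p!)^n.\tag{14}$$
With $p=\lceil2/\varepsilon\rceil$, the first condition in (1) fails with probability at most $(p!/q)^n$. With $p=-1/2$, the second fails with probability at most $\pi^{n/2}N^{-\varepsilon}$. For $0<\varepsilon<1$ and $q\ge q_0(\varepsilon)$, both are at most $N^{-\varepsilon/2}$.

**E- Poisson statistics below one third**

We prove Theorem 2(b) by the moment method for local energy statistics [22]. Let $\nu=\lfloor fn\rfloor$, so that $M=q^\nu$. The eigenvalues of $\bar\rho_v$ are the products of the site populations. They are indexed by configurations $a\in\{1,\dots,q\}^\nu$ and are proportional to $e^{S_a}$, where $S_a=\sum_x\xi_{x,a_x}$ and the $\xi_{x,i}$ are logarithms of independent standard exponentials.

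By symmetry, we may look from $a=(1,\dots,1)$. Consider the points $M(S_b-S_a)/\sqrt\nu$, for $b\ne a$. Their $r$-th factorial moment measure is a sum over $r$-tuples of distinct configurations. Call a tuple *balanced* if each of the $q^r$ possible patterns of values occurs at $\nu q^{-r}$ sites, up to an error $\nu^{2/3}$. By Hoeffding's inequality, the fraction of unbalanced tuples is at most $Ce^{-c\nu^{1/3}}$.

For a balanced tuple, group all but $o(\nu)$ sites into sets containing each pattern once. These sets contribute independent, identically distributed, centred vectors with bounded density to $(S_{b_i}-S_a)_{i\le r}$. By the local limit theorem, the density of this vector divided by $\sqrt\nu$ converges uniformly to that of $(Z_i-Z_0)_{i\le r}$. Here the $Z_i$ are independent centred Gaussians of variance $(1-1/q)\mathrm{Var}\,\xi$. If $p$ denotes their density, the balanced tuples contribute $\mathbb E\,p(Z_0)^r$ times Lebesgue measure in the limit.

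For an unbalanced tuple, view configurations as $0/1$ vectors in $\mathbb R^{q\nu}$. Choose a maximal sub-tuple, of size $s$, whose differences $b_i-a$ are linearly independent. Some $s\times s$ minor is a non-zero integer and the $\xi$'s have bounded density, so the probability of falling in a fixed box is at most $(C\sqrt\nu/M)^s$. The affine span of $a$ and the sub-tuple contains at most $2^s$ configurations.

The sub-tuple must itself be unbalanced. This is clear if $s=r$. If $s<r$ and it were balanced, each of its members, and also $a$, would be alone in having a $1$ at some coordinate. The affine span would then contain no further configuration, a contradiction. The unbalanced tuples therefore contribute at most $C\nu^{r/2}e^{-c\nu^{1/3}}$, which tends to zero.

The points thus converge to a Poisson process with the bounded positive random intensity $p(Z_0)$. Gap ratios are insensitive to the intensity, and exponentiation changes them by a factor $1+o(1)$. So the gap ratios of $\bar\rho_v$ at a uniformly chosen index converge to the Poisson law.

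By (14) with exponent $-1/2$, almost all eigenvalues of $\bar\rho_v$ exceed $4^{-\nu}/M$. Hence almost all its gaps exceed $4^{-\nu}M^{-2}$. Take $\varepsilon=(1-3f)/4$, and $q\ge q_0(\varepsilon)$ so large that $4^\nu\le N^{\varepsilon/2}$. For $\varepsilon$-spread initial states, the bound in Theorem 2(a) is at most $CN^{-\varepsilon}M^{-2}\log M$, which is $o(4^{-\nu}M^{-2})$.

Almost all gaps of $W/\sqrt{NM}$ therefore equal those of $\bar\rho_v$ up to a factor $1+o(1)$. In particular, vanishing gaps, the only source of discontinuity of $F_\varphi$, form a negligible fraction. We may thus pass from phase averages to time averages, which proves Theorem 2(b). ∎
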